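# Crowdsourcing without a Prior: A Tullock Contest That Approaches the Full Surplus When Costs Have a Common Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo et al. optimized the prize function of a Tullock contest for independent costs with a known distribution. Their players keep information rents proportional to the crowd size $n$. This paper shows that correlation can remove almost all of these rents even when the crowdsourcer does not know the distribution. Players are risk neutral and share a known, strongly concave technology. In our contest each player chooses two numbers, nobody pays a fee, and the equilibrium is unique under every prior.

Suppose that the costs have a *common index*: each player's cost is his conditional expectation of one nonnegative random variable with bounded second moment. This covers a common cost under arbitrary private information, and standard private-cost models with a common shock. The crowdsourcer then earns the first-best surplus, which is of order $n$, minus $O(n^{2/3})$. For the square-root technology this worst-case order is optimal among all mechanisms with simultaneous efforts, even those that know the prior and charge fees. If fees are allowed and a full-rank condition holds, two extra numbers per player give almost the full surplus with as few as two players, in crowdsourcing and in auctions.

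## I. Introduction

A crowdsourcer buys effort from people whose costs he cannot see. Efficient workers can pose as inefficient ones, so he must leave them rents, and he limits those rents by buying too little.

Luo, Kanhere, Tan, Wu and Wu [1] showed how to make this trade-off inside a Tullock contest, by letting the prize depend on the winner's contribution. Their prize function is computed from the cost distribution, and costs are assumed independent. Yet the workers in a campaign face the same task, traffic and weather. Their costs move together, in a way that the crowdsourcer seldom knows.

In principle correlation is very valuable: Crémer and McLean [3] showed that it can eliminate all rents. Their mechanism, however, solves a linear system built from the prior, and it imposes side bets that can require large payments from participants. A crowdsourcing platform usually has no prior and cannot bill its workers.

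We show that a contest can dispense with both requirements. Players buy lottery tickets with a little extra effort, and the ticket total sets a wage for their main effort. A player who expects the wage to exceed his cost buys more tickets, which lowers the wage. When costs have a common index, this competition brings almost every player's *expected* wage close to his *own* cost, although all players face nearly the same realized wage. A small share of the value produced then induces almost efficient effort.

### A. Related Work

With independent costs, rents are unavoidable [2]. Full extraction under correlation is due to Crémer and McLean [3], and to McAfee and Reny [4] for continuous types. Limited liability can prevent it [5], [6]. All of these mechanisms depend on the prior.

Fu et al. [7] replace knowledge of the prior by samples and a known finite family of candidate priors. Another approach asks the players for distributional information [8]–[10], and it is folklore that a commonly known prior can be elicited. We therefore do not claim that prior-free extraction is new as a bare possibility. Our mechanisms use no samples and elicit no distributions. The dimension of their messages does not grow with the type space or the accuracy.

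The closest results are those of Du [11] and of Brooks and Du [12]. They sell a common-value good for asymptotically the full surplus under every information structure. There, any allocation among the buyers is efficient. Here, efficiency requires different efforts from different types, so the mechanism must screen the players while removing their rents. Our lower bound quantifies this conflict.

Several ingredients are borrowed:

- Dividing a target payment by the winning probability is the device of [1].
- Reimbursing costs at a rate set by peers is yardstick competition [13], and paying for value created goes back to [14].
- The ticket game resembles a large Cournot market [15] with cost-function pricing [16].
- Uniqueness through a convex potential follows Radner and Ui [17].

### B. Contributions

1. We give an anonymous contest with nonnegative prizes and a unique equilibrium under every prior. With a common index of bounded second moment, its profit is within $O(n^{2/3})$ of the first best (Theorem 1).
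2. For the square-root technology, we prove a matching lower bound for all mechanisms with simultaneous efforts (Theorem 2).
3. With finitely many signals, a simple adjustment rule reaches the equilibrium, so the players need not know the prior either (Proposition 2).
4. When fees are allowed and neighboring players' signals satisfy a full-rank condition, we approach the full surplus for every $n\ge2$ with two extra numbers per player (Theorem 3).

Section II gives the model and Section III the contest. Section IV bounds what an informed designer can do. Section V examines the index condition and small crowds, and Section VI concludes. Proofs are in the Appendix.

## II. Contest Model

There are $n\ge2$ risk-neutral players. Player $i$ privately observes a signal $s_i$ in a standard Borel space. His marginal cost $c_i=c_i(s_i)$ is integrable and at least $\underline c>0$. The joint law of the signals, called the *prior*, is arbitrary. The players know it and the crowdsourcer does not. We write $u^+=\max(u,0)$, $u^-=\max(-u,0)$, and
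$$\mu=\frac1n\sum_i\mathbb E c_i,\qquad M=\frac{\mu}{\min(1,\underline c)}\ \ge\ \max(1,\mu).$$

As in [1], effort $b\ge0$ costs $c_ib$ and yields an observable contribution $g(b)$, worth $\nu$ per unit to the crowdsourcer. The function $g$ is continuous, strictly increasing and concave, with $g(0)=0$. The crowdsourcer's profit $\pi$ is the expected value of the contributions minus his expected payments.

The *first-best surplus* is
$$\pi^{FB}=\sum_i\mathbb E\,\sigma(c_i),\qquad \sigma(c)=\max_{b\ge0}\{\nu g(b)-cb\}.$$
No mechanism with voluntary participation earns more. We assume that, for every $c\ge\underline c$, this maximum is attained in a fixed interval $[0,\bar e]$. We also assume that $\nu g(b)+\kappa b^2/2$ is concave on $[0,\bar e]$ for some $\kappa>0$. The technology $g(b)=\sqrt b$ used in [1] qualifies. The crowdsourcer knows $\nu$, $g$ and $\bar e$.

A *common index* is a random variable $\phi\ge0$, jointly distributed with the signals, such that
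$$\mathbb E[\phi\mid s_i]=c_i\quad\text{for every } i.$$
Nobody needs to observe it. To cover approximate indices, define
$$\Gamma=\inf_{\phi\ge0}\Big\{\frac{\mathbb E\phi^2}{4n}+\frac1n\sum_i\mathbb E\big|\mathbb E[\phi\mid s_i]-c_i\big|\Big\},\tag{1}$$
where $\phi$ ranges over square-integrable variables. A common index gives $\Gamma\le\mathbb E\phi^2/(4n)$.

## III. Proposed Prior-Free Tullock Contest

Fix parameters $0<\delta\le\varepsilon\le1/2$. Simultaneously, each player chooses a *base effort* $e_i\in[0,\bar e]$ and an *ask* $y_i\in[-1,\delta]$. He receives $x_i=1+\delta-y_i$ tickets and exerts total effort $e_i+\delta(x_i-1)$. Thus the first ticket is free, and a lower ask buys more tickets.

Put $Y=\sum_jy_j$ and $Y_{-i}=Y-y_i$. Player $i$'s *wage* is $W_i=(Y_{-i})^+$, and his target payment is
$$t_i=\varepsilon\nu g(e_i)+(1-\varepsilon)W_ie_i+\delta\Big[\int_{y_i}^{\delta}(Y_{-i}+u)^+\,du+\frac{1-y_i^2}{2}\Big].\tag{2}$$
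One winner $w$ is drawn by the Tullock rule and receives the prize $V$:
$$\Pr(w=i)=\frac{x_i}{X},\qquad V=\frac{X}{x_w}\,t_w,\qquad X=\sum_jx_j.$$
Every term of (2) is nonnegative, and player $i$'s expected prize is $t_i$.

The format differs from [1] in two respects: tickets are chosen separately from base effort, and the prize depends on the ticket total as well as on the winner's action. The draw only concentrates the payments on a single winner. Paying each $t_i$ directly gives the same results.

Let $\operatorname{clip}$ denote projection onto $[-1,\delta]$. For a strategy profile, write
$$m_i=\mathbb E[W_i\mid s_i],\qquad d_i=c_i-\mathbb E[Y^+\mid s_i].$$

**Proposition 1 (Existence and Uniqueness of Equilibrium).** *Under every prior the contest has exactly one Bayesian Nash equilibrium, up to null sets and with mixed strategies allowed. It is pure, gives every type nonnegative utility, and satisfies*
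$$y_i=\operatorname{clip}(d_i),\qquad e_i=\arg\max_{0\le e\le\bar e}\big\{\varepsilon\nu g(e)+((1-\varepsilon)m_i-c_i)e\big\}.\tag{3}$$

**Lemma 1 (Equilibrium Wage).** *In equilibrium:*

*(a) $|m_i-c_i|\le2|d_i|$ and $(m_i-c_i)^+\le2d_i^-$;*

*(b) $\sum_i\mathbb E[y_id_i]\le n\Gamma$;*

*(c) $\sum_i\mathbb E d_i^-\le nM\delta$.*

Part (b) is the central estimate. Each $y_id_i$ is nonnegative and equals $d_i^2$ unless the ask is clipped. With a common index, these errors *summed over the whole crowd* have expectation at most $\mathbb E\phi^2/4$.

**Theorem 1 (Profit).** *Let $A=\nu g(\bar e)$, $B=2\bar e+2/\kappa$ and $D=(2\bar e+5)M$. Under every prior, the equilibrium profit satisfies*
$$\pi\ \ge\ \pi^{FB}-n\Big(A\varepsilon+\frac{B\,\Gamma}{\varepsilon\delta}+D\delta\Big)\tag{4}$$
*and*
$$\pi\ \ge\ -nD\delta/\varepsilon.\tag{5}$$
*In particular, let $n\ge8$ and $\varepsilon=\delta=n^{-1/3}$. If the costs have a common index $\phi$, then*
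$$\pi\ \ge\ \pi^{FB}-\big(A+D+\tfrac14B\,\mathbb E\phi^2\big)\,n^{2/3}.$$

Three remarks are in order.

- **Approximate indices.** Suppose only that $\Gamma\to0$ as $n$ grows, with $\mu$ bounded. For fixed $\varepsilon=\delta$, the limiting loss per player is $O(\varepsilon)$. Rule (2) then involves neither the prior nor $n$.
- **Protection when the condition fails.** Take $\varepsilon=n^{-1/3}$ and $\delta=\varepsilon/\ln n$. With an index of bounded second moment, the loss is $O(n^{2/3}\ln n)$. Under any prior with bounded $\mu$, (5) limits the deficit per player to $O(1/\ln n)$. We do not claim optimality for independent costs.
- **Risk.** Participation is worthwhile in expectation only. As in [1], effort is sunk and risk neutrality matters.

The equilibrium can also be found without beliefs. Repeat the contest on independent draws of the signals, announcing $Y$ after each round. Each player stores one ask for each of his signals. After round $k$ he updates the entry just used:
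$$y_i\leftarrow\operatorname{clip}\big(y_i+(c_i-Y^+-y_i)/k\big).\tag{6}$$
He chooses effort by (3), with $m_i$ replaced by the average of his past wages at the current signal (zero initially).

**Proposition 2 (Learning).** *If the signal sets are finite and all players follow this rule, their strategies converge almost surely to the equilibrium.*

## IV. Optimal Contests with a Known Prior

We now compare against a much better equipped designer. In an *all-pay mechanism*, each player chooses an effort and an arbitrary message, simultaneously and knowing only his own signal. Payments are arbitrary integrable functions of all efforts and messages, and may be negative. Every type can secure zero utility by staying out. The designer knows the prior and selects the equilibrium. This class includes Tullock contests and all-pay auctions with any prize functions and entry fees.

**Theorem 2 (Lower Bound).** *Let $g(b)=\sqrt b$ and $\nu=1$. For every $n\ge4096$ there is a prior with a common index taking values in $[1,4]$ under which every equilibrium of every all-pay mechanism has*
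$$\pi\le\pi^{FB}-2^{-27}n^{2/3}.$$

For this technology and class of priors, the smallest worst-case loss of an all-pay mechanism is therefore $\Theta(n^{2/3})$. Knowing the prior and charging fees can improve only the constant. The theorem does not cover mechanisms that assign efforts after collecting reports.

## V. Performance Evaluation

### A. When Costs Have a Common Index

Suppose first that all players have the same unknown marginal cost $\phi\ge\underline c$ and hold arbitrary private information about it. Effort depends only on a player's own signal, so expected payoffs are those of our model with $c_i=\mathbb E[\phi\mid s_i]$. Theorem 1 then holds uniformly over all information structures. Here $\pi^{FB}$ is the largest surplus attainable when each player acts on his own signal.

Private costs can also have an index. Let $s_i=c_i$, and let the costs be i.i.d. conditional on a random density $f$. Densities are taken with respect to a fixed $\sigma$-finite measure on $[\underline c,\infty)$, and the law of $f$ does not depend on $n$. Let $p=\mathbb Ef$ be the marginal density, and let $\hat p(c)=c\,p(c)/\mu$.

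**Proposition 3 (Private Costs).**

*(a) If $\hat p$ lies in the closed convex hull, in $L^1$, of the support of the law of $f$, then $\Gamma\to0$. This holds in particular if that law has full support.*

*(b) If there are finitely many cost levels and the law of $f$ has full support, as every Dirichlet law does, then there is a bounded common index that does not depend on $n$.*

*(c) Let $\ln(c_i-\underline c)$ be jointly normal, with a common mean, variance and pairwise correlation $\rho>0$, all independent of $n$. Then there is a square-integrable common index that does not depend on $n$.*

The constants can be very large when correlation is weak.

### B. Comparison

The case study of [1] has $g(b)=\sqrt b$ and costs uniform on $[1,2]$. Keep this marginal, but let $f$ be $2c/3$ or $2-2c/3$ with equal probability. Two costs then have correlation only $1/27$.

The first state has posterior probability $c/3$. Hence $\phi=3\cdot\mathbf 1\{\text{first state}\}$ is a common index, and $\Gamma\le9/(8n)$.

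| Setting | Profit per player |
|---|---|
| Independent costs, optimal mechanism, prior known | $\nu^2(\ln3)/8\approx0.137\nu^2$ |
| Correlation $1/27$, our contest, prior unknown, $n\to\infty$ | $\nu^2(\ln2)/4\approx0.173\nu^2$ |

The first entry is the virtual surplus $\mathbb E[\nu^2/(4(2c-1))]$ of [2]. The formula printed in [1] has an additional $\nu^2/72$, and the second entry exceeds either figure.

### C. Small Crowds and Auctions

If fees are permitted, a large crowd is unnecessary. Start from a *base rule* under which an admitted player expects rent $R_i(s_i)$ and generates expected profit $T_i(s_i)$. Neither quantity depends on who else is admitted, and $\sum_i\mathbb E[R_i+T_i]=\pi^{FB}$. We use two base rules.

- **Crowdsourcing.** An admitted player is paid $\nu$ per unit of contribution. Then $R_i=\sigma(c_i)$ and $T_i=0$, and the crowdsourcer need not know $g$.
- **Single-item auction.** Bidders have integrable private values $v_i(s_i)\ge0$, and $\pi^{FB}=\mathbb E\max_iv_i$. All bids enter a second-price auction. The sale is canceled if the top bidder is not admitted. Truthful bidding is weakly dominant, and we assume it.

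Fix $\varepsilon\in(0,1)$ and $\eta>0$. Player $i+1$ (modulo $n$) is the *appraiser* of player $i$. Simultaneously, player $i$ chooses an admission probability $\alpha_i\in[0,1]$, and his appraiser chooses a fee $q_i\in[-1/\eta,1/\eta]$. Then:

- Player $i$ is admitted with probability $\alpha_i$ and pays the designer $\alpha_iq_i-\eta\alpha_i(1-\alpha_i)$.
- The designer pays the appraiser $(\alpha_i-1+\varepsilon)q_i-\eta q_i^2$.

In effect, the appraiser buys $1-\varepsilon$ admissions at a price he names and resells at that price. A player who sets both of his numbers to zero gets zero, so participation is voluntary.

Call the prior *complete* if, for every $i$ and bounded $k$, the equality $\mathbb E[k(s_i)\mid s_{i+1}]=0$ implies $k(s_i)=0$ almost surely. For finite signal sets, this says that the joint probability matrix of $(s_i,s_{i+1})$ has linearly independent rows. That is generic when the signal sets have equal size. For two players it is the full-rank condition of [3].

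**Theorem 3 (Two Players Suffice).** *For either base rule, every $n\ge2$ and every prior, the equilibrium admission probabilities and fees exist and are unique up to null sets. If the prior is complete, then*
$$\liminf_{\eta\to0}\pi\ \ge\ (1-\varepsilon)\,\pi^{FB}.$$

The convergence is not claimed to be uniform in the prior.

## VI. Conclusion

A prize function need not be computed from the prior. When costs have a common index of bounded second moment, competition for tickets sets a wage that leaves a vanishing rent per player, with nonnegative prizes and a unique equilibrium. For the square-root technology, the worst-case loss has the smallest order possible with simultaneous efforts. We leave open whether an equally simple contest can be near-optimal under both independent and correlated costs.

## Appendix: Proofs

### A. Proposition 1

Given $s_i$ and the rivals' strategies, player $i$'s expected utility from $(e,y)$ is
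$$\varepsilon\nu g(e)+((1-\varepsilon)m_i-c_i)e+\delta\,\mathbb E\Big[\int_y^\delta(Y_{-i}+u)^+du+\frac{1-y^2}2-c_i(\delta-y)\,\Big|\,s_i\Big].$$
The part involving $e$ is strictly concave and does not involve $y$. The remaining part has derivative
$$\delta\big(c_i-y-\mathbb E[(Y_{-i}+y)^+\mid s_i]\big),$$
which is continuous and strictly decreasing in $y$. Best responses are therefore unique, and a profile is an equilibrium exactly when (3) holds. The action $(0,\delta)$ costs nothing, so equilibrium utility is nonnegative.

It remains to show that the system $y_i=\operatorname{clip}(d_i)$ has exactly one solution. Profiles of functions $y_i(s_i)\in[-1,\delta]$ form a closed convex subset of a product of $L^2$ spaces. On this set, consider
$$J(y)=\mathbb E\Big[\tfrac12(Y^+)^2+\sum_i\big(\tfrac12y_i^2-c_iy_i\big)\Big].$$
This functional is bounded below and strongly convex. It is continuous because the asks are bounded and the costs are integrable. So it has a unique minimizer, characterized by
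$$\sum_i\mathbb E[(y_i-d_i)(y_i'-y_i)]\ge0\quad\text{for every profile }y'.$$
This condition holds if $y_i=\operatorname{clip}(d_i)$. Conversely, take $y_i'=\operatorname{clip}(d_i)$. Each integrand is then at most $-(y_i-y_i')^2$, which forces $y=y'$. ∎

### B. Lemma 1

(a) We have $|W_i-Y^+|\le|y_i|\le|d_i|$, which gives the first bound. If $d_i\ge0$, then $y_i\ge0$, so $W_i\le Y^+$ and $m_i\le c_i$. This gives the second bound.

(b) Since $y_i$ is a function of $s_i$ and $Y\,Y^+=(Y^+)^2$,
$$\sum_i\mathbb E[y_id_i]=\sum_i\mathbb E[y_ic_i]-\mathbb E(Y^+)^2.\tag{7}$$
For any square-integrable $\phi\ge0$, the bound $|y_i|\le1$ gives
$$\sum_i\mathbb E[y_ic_i]\le\mathbb E[Y\phi]+\sum_i\mathbb E\big|c_i-\mathbb E[\phi\mid s_i]\big|.$$
Moreover $Y\phi-(Y^+)^2\le Y^+\phi-(Y^+)^2\le\phi^2/4$. Substitute into (7) and take the infimum over $\phi$.

(c) By (7), $\sum_i\mathbb E[y_i(d_i-c_i)]\le0$. Where $d_i\ge0$, the integrand is at least $-\delta c_i$. Where $d_i<0$, it equals
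$$\min(|d_i|,1)\,(|d_i|+c_i)\ \ge\ \min(1,\underline c)\,|d_i|.$$
Hence $\min(1,\underline c)\sum_i\mathbb Ed_i^-\le\delta n\mu$. ∎

### C. Theorem 1

*Ticket payments.* For every $i$ we have $\mathbb EY^+=\mathbb Ec_i-\mathbb Ed_i$. Averaging over $i$ and using Lemma 1(c) gives $\mathbb EY^+\le\mu+M\delta\le3M/2$.

The integral in (2) runs over an interval of length at most $3/2$, and its integrand is at most $Y^++3/2$. So the last term of (2) has expectation at most
$$\delta\big(\tfrac94M+\tfrac94+\tfrac12\big)\le5M\delta.\tag{8}$$

*Base effort.* Fix a player and his signal, and drop the subscript. Put
$$S(e)=\nu g(e)-ce,\qquad\lambda=\frac{(1-\varepsilon)(m-c)}{\varepsilon}.$$
By (3), his base effort $e$ maximizes $S(e)+\lambda e$ on $[0,\bar e]$. His total effort is at least $e$. Ticket payments aside, the expected profit from him is therefore at least
$$Q=(1-\varepsilon)\big[S(e)-(m-c)e\big].$$

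*Proof of (5).* Comparison with zero effort gives $S(e)\ge-\lambda e$. Hence $Q\ge-\bar e(m-c)^+/\varepsilon$. Lemma 1(a), Lemma 1(c) and (8) yield
$$\pi\ge-n\big(2\bar eM\delta/\varepsilon+5M\delta\big)\ge-nD\delta/\varepsilon.$$

*Proof of (4).* Let $e^*\in[0,\bar e]$ maximize $S$. Strong concavity gives
$$S(e)+\lambda e\ge S(e^*)+\lambda e^*+\tfrac\kappa2(e-e^*)^2.$$
Consequently
$$\sigma(c)-S(e)\le\min\{\bar e|\lambda|,\ \lambda^2/(2\kappa)\},$$
where $|\lambda|\le2|d|/\varepsilon$ by Lemma 1(a). There are two cases.

- If $|d|\le\delta$, then $yd=d^2$. Since $\delta\le\varepsilon$, the second bound is at most $2yd/(\kappa\varepsilon\delta)$.
- If $|d|>\delta$, then $yd\ge\delta|d|$, and the first bound is at most $2\bar e\,yd/(\varepsilon\delta)$.

Using $0\le\sigma(c)\le A$, we obtain in both cases
$$Q\ \ge\ \sigma(c)-A\varepsilon-\frac{B\,yd}{\varepsilon\delta}-2\bar e\,d^-.$$
Take expectations, sum over the players, apply Lemma 1(b) and (c), and subtract the ticket payments (8). This proves (4). The last assertion follows from $\Gamma\le\mathbb E\phi^2/(4n)$. ∎

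### D. Proposition 2

Discard signals of probability zero, and let $p_0$ be the smallest probability of a remaining signal. As a function of the finite table of asks, $J$ is $p_0$-strongly convex in the Euclidean norm, and
$$\frac{\partial J}{\partial y_i(s)}=\mathbb E\big[\mathbf 1\{s_i=s\}(Y^++y_i-c_i)\big].$$
Thus (6) is a projected gradient step with a bounded, unbiased gradient estimate.

Let $Z_k$ be the squared distance from the round-$k$ table to the minimizer. Projection does not increase this distance. By strong convexity there is a constant $C$ with
$$\mathbb E[Z_{k+1}\mid\text{past}]\le Z_k-2p_0Z_k/k+C/k^2.$$
So $Z_k+C\sum_{j\ge k}j^{-2}$ is a nonnegative supermartingale, and $Z_k$ converges almost surely. Summing the inequality gives $\mathbb E\sum_kZ_k/k<\infty$, so the limit is zero.

The realized wage therefore differs by a vanishing amount from the equilibrium wage at the same signal profile. By the strong law of large numbers, each running average converges to $m_i(s)$. The maximizer in (3) is continuous in $m_i$, so efforts converge too. ∎

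### E. Theorem 2

*The prior.* Let $\theta\in\{0,1\}$ be a fair coin. Given $\theta$, draw $a_i\in[0,1]$ independently, with density $2a$ if $\theta=1$ and $2(1-a)$ otherwise. Each $a_i$ is then uniform, and $\Pr(\theta=1\mid a_i)=a_i$.

Let $z_i\in\{-1,+1\}$ be fair signs, independent of each other and of everything else. Put $Z=\sum_iz_i$, $s_i=(a_i,z_i)$, and
$$\phi=2+\theta+\operatorname{sgn}Z\in[1,4].$$
Define $c_i=\mathbb E[\phi\mid s_i]$. By symmetry,
$$c_i=2+a_i+\gamma z_i,\qquad\gamma=\mathbb E|Z|/n.$$
Since $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, Hölder's inequality gives $(3n)^{-1/2}\le\gamma\le n^{-1/2}$. Set $\tau=\gamma^{1/3}$. For $n\ge4096$ we have $4\gamma\le\tau\le1/4$.

*The loss.* Fix a mechanism and an equilibrium. Then $\pi^{FB}-\pi=\sum_i\ell_i$, where $\ell_i$ is player $i$'s expected utility plus the expected shortfall of his surplus from $\sigma(c_i)$.

Fix a player, and suppose for a contradiction that his loss satisfies $\ell\le2^{-26}\tau^2$. Let $U_z(a)\ge0$ and $e_z(a)$ be the utility and expected effort of type $(a,z)$. Efficient effort is $e^*=1/(4c^2)$, and
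$$\sigma(c)-(\sqrt e-ce)=c\big(\sqrt e-\sqrt{e^*}\big)^2.$$
Write $\omega=\sqrt e-\sqrt{e^*}$. Jensen's inequality and $c\ge1$ give $\ell\ge\mathbb EU+\mathbb E\omega^2$. Also $|e-e^*|\le\omega^2+|\omega|$, because $\sqrt{e^*}\le1/2$. Since $\ell\le1$,
$$\int_0^1U_+(a)\,da\le2\ell,\qquad\sum_z\int_0^1|e_z(a)-e_z^*(a)|\,da\le4\sqrt\ell.\tag{9}$$

*Incentives.* The conditional law of the rivals' signals is affine in $a$ and does not depend on $z$. The same is true of the expected payment from any fixed mixed action. As no type gains by imitating another, there are slopes $\beta_z(a)$ such that, for all types outside a null set,
$$U_{z'}(a')\ge U_z(a)+\beta_z(a)(a'-a)-\gamma(z'-z)e_z(a).\tag{10}$$

Take $z=z'=+1$ and $a\in[1/4,3/4]$. Integrate (10) over $a'\ge a$ if $\beta_+(a)\ge0$, and over $a'\le a$ otherwise. With (9), this gives
$$|\beta_+(a)|\le32\int_0^1U_+\le64\ell.\tag{11}$$

Now put $a'=a+\tau$ and add three instances of (10): type $(a',-)$ imitating $(a,+)$, type $(a',+)$ imitating $(a',-)$, and type $(a,+)$ imitating $(a',+)$. The utilities cancel, leaving
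$$\tau\big(\beta_+(a+\tau)-\beta_+(a)\big)\ge2\gamma\big(e_+(a)-e_-(a+\tau)\big).$$

Integrate over $a\in[1/4,1/2]$. The left side telescopes to two integrals over intervals of length $\tau$, so it is at most $128\tau^2\ell$ by (11).

On the right side, type $(a+\tau,-)$ has a cost higher than type $(a,+)$ by $\tau-2\gamma\ge\tau/2$. Since $de^*/dc\le-1/128$ on $[1,4]$, its efficient effort is lower by at least $\tau/256$. Using (9), we get
$$64\tau^2\ell\ \ge\ \gamma\big(2^{-10}\tau-4\sqrt\ell\big)\ \ge\ 2^{-11}\tau^4.$$
Thus $\ell\ge2^{-17}\tau^2$, a contradiction. Every player therefore has $\ell_i>2^{-26}\gamma^{2/3}\ge2^{-27}n^{-1/3}$. ∎

### F. Proposition 3

For a bounded function $\phi$ of $f$, Bayes' rule gives $\mathbb E[\phi\mid c_i=c]\,p(c)=\mathbb E[\phi f(c)]$. Hence
$$\mathbb E\big|\mathbb E[\phi\mid c_i]-c_i\big|=\big\|\mathbb E[\phi f]-\mu\hat p\big\|_1.\tag{12}$$
Take finitely many points $f_k$ in the support, and let $B_k$ be the open ball of radius $r$ around $f_k$. For weights $\lambda_k\ge0$, set
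$$\phi=\mu\sum_k\lambda_k\frac{\mathbf 1\{f\in B_k\}}{\Pr(f\in B_k)}.$$
This variable is bounded and does not depend on $n$. It satisfies $\mathbb E[\phi f]=\mu\sum_k\lambda_k\bar f_k$, where $\bar f_k=\mathbb E[f\mid f\in B_k]$ is within $r$ of $f_k$.

(a) Choose a convex combination $\sum_k\lambda_kf_k$ within $r$ of $\hat p$. By (1) and (12), $\limsup_n\Gamma\le2\mu r$. Now let $r\to0$.

(b) Let the $f_k$ be the point masses. All entries of $\hat p$ are positive, and the matrix with columns $\bar f_k$ tends to the identity as $r\to0$. For small $r$, the system $\sum_k\lambda_k\bar f_k=\hat p$ therefore has a positive solution. For that solution (12) vanishes.

(c) Let $\ln(c_i-\underline c)$ have mean $u$ and variance $v$. Write it as $u+\theta+\epsilon_i$, with independent centered normal terms and $\operatorname{Var}\theta=\rho v$. Given $c_i$, the variable $\theta$ is normal with mean $\rho(\ln(c_i-\underline c)-u)$ and variance $\rho(1-\rho)v$. So
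$$\phi=\underline c+\exp\Big(u+\frac\theta\rho-\frac{(1-\rho)v}{2\rho}\Big)$$
is a square-integrable common index. ∎

### G. Theorem 3

Payoffs are additive across player–appraiser pairs. Fix one pair, with signals $s$ and $s'$ respectively. Drop the subscript and put $\zeta=\alpha-(1-\varepsilon)$, so that $|\zeta|\le1$.

*Equilibrium.* The player maximizes $\alpha(R-\mathbb E[q\mid s])+\eta\alpha(1-\alpha)$, and the appraiser maximizes $q\,\mathbb E[\zeta\mid s']-\eta q^2$. Both objectives are strictly concave. Equilibria are therefore pure and are characterized by
$$q=\frac{\mathbb E[\zeta\mid s']}{2\eta},\tag{13}$$
$$\big(R-\mathbb E[q\mid s]+\eta(1-2\alpha)\big)(u-\alpha)\le0\quad\text{for all }u\in[0,1].\tag{14}$$
With (13) substituted, (14) is the optimality condition for maximizing
$$\mathbb E[\alpha R+\eta\alpha(1-\alpha)]-\frac1{4\eta}\mathbb E\big(\mathbb E[\zeta\mid s']\big)^2$$
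over functions $\alpha(s)\in[0,1]$. This functional is continuous and strongly concave. Existence and uniqueness follow as in Proposition 1.

*Profit.* For an integrable function $k(s)$, define
$$\mathcal E_\eta(k)=\inf_\psi\Big\{\mathbb E\big|k-\mathbb E[\psi\mid s]\big|+\eta\,\mathbb E\psi^2\Big\},$$
where $\psi$ ranges over bounded functions of $s'$. By (13), every such $\psi$ satisfies $\mathbb E[\zeta\psi]=2\eta\,\mathbb E[q\psi]$. Using $2q\psi\ge-q^2-\psi^2$ and $2q(\psi-q)\le\psi^2$ respectively, we obtain
$$\mathbb E[\zeta T]+\eta\,\mathbb Eq^2\ge-\mathcal E_\eta(T),\qquad\mathbb E[\zeta(R-q)]\le\mathcal E_\eta(R).\tag{15}$$

Taking $u=1$ in (14) gives $\mathbb E[(1-\alpha)(R-q)]\le\eta$. Since $1-\alpha=\varepsilon-\zeta$, the second inequality of (15) yields
$$\mathbb Eq\ge\mathbb ER-\frac{\mathcal E_\eta(R)+\eta}{\varepsilon}.\tag{16}$$

The designer's expected profit from the pair is
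$$(1-\varepsilon)\mathbb E[T+q]+\mathbb E[\zeta T]+\eta\,\mathbb Eq^2-\eta\,\mathbb E[\alpha(1-\alpha)].$$
By (15) and (16), this is at least
$$(1-\varepsilon)\mathbb E[R+T]-\frac{\mathcal E_\eta(R)+\eta}{\varepsilon}-\mathcal E_\eta(T)-\eta.$$

Finally, a bounded function $k(s)$ that is orthogonal to every $\mathbb E[\psi\mid s]$ satisfies $\mathbb E[k\mid s']=0$. Under completeness it vanishes. By the Hahn–Banach theorem, the functions $\mathbb E[\psi\mid s]$ are therefore dense among the integrable functions of $s$. Hence $\mathcal E_\eta(R)$ and $\mathcal E_\eta(T)$ tend to zero with $\eta$. Summing over the pairs proves the theorem. ∎
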